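# A Single-Sort Proof of Fast Constraint Generation for Complete Set Packing in Spectrum Auctions

Claude

*Autonomous unpublished manuscript*

We revisit the complete set packing problem for spectrum auctions in which bidders share the same base payoffs and have nonnegative quadratic synergy parameters. For $n$ frequencies and $n$ bidders, Nguyen showed that a most violated constraint of the dual LP can be found in $O(n^2\log n)$ operations, and hence that this LP is solvable in polynomial time. That proof enumerates the vertices of one zonotope per bidder. We observe that a single ordering of the frequencies serves all the bidders, and we verify this by completing one square. The resulting proof uses no geometry, no cited result and no fast sorting algorithm, and it improves the bound to $O(n^2)$. For rational data, we also recover the LP result without the ellipsoid method.

*Key words:* Set Packing; Spectrum Auctions; Constraint Generation; Quadratic Binary Optimisation; Extended Formulations.

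## 1. Introduction and Literature Review

### 1.1. The Complete Set Packing Problem (CSPP)

Let $\mathcal N=\{1,\dots,n\}$ be a set of objects, and give each $S\subseteq\mathcal N$ a payoff $V(S)$. The CSPP asks for disjoint subsets of largest total payoff. For a vector $x$, write $x(S)=\sum_{j\in S}x_j$. The method of Nguyen [11] starts from the dual of the LP relaxation:

$$
\mathbf{CSPP_{LPD}}:=\min\{\,y(\mathcal N)\;:\;y\ge0,\ \ y(S)\ge V(S)\ \ \forall S\subseteq\mathcal N\,\}. \tag{1}
$$

Its $2^n$ constraints are introduced as they are needed. Given $y$, the *constraint generation (CG) problem* is to find a set $S$ that maximises $V(S)-y(S)$.

### 1.2. The Spectrum Auction Model

Here the objects are frequencies, and frequency $j$ has a base payoff $v_j$. Each of $m$ bidders has a synergy parameter $\mu_i\ge0$, and $\phi_{ij}\in\{0,1\}$ records whether bidder $i$ is interested in frequency $j$. Let $b_i$ be the vector with entries $b_{ij}=\phi_{ij}v_j$. The highest bid for $S$ is

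$$
V(S)=\max_{1\le i\le m}\{v(S)+\mu_i\,b_i(S)^2\}.
$$

With $a=y-v$, the CG problem becomes

$$
\max_{1\le i\le m}\ \max_{S\subseteq\mathcal N}\ F_i(S),\qquad\text{where } F_i(S)=\mu_i\,b_i(S)^2-a(S). \tag{2}
$$

This is problem (8) of [11], with the factor $\mu_i$ kept explicit. The main theorem of that paper, Theorem 2, states that (2) can be solved in $O(n^2\log n)$ operations when $m=n$. Theorem 3 there deduces that (1) can be solved in polynomial time.

### 1.3. Existing Proofs

Nguyen [11] fixes a bidder and maps the subsets to the points $(a(S),b_i(S))$ of the plane. By convexity, the objective is maximised at a vertex of their convex hull. Building on Allemand et al. [2], the proof bounds the number of vertices of this zonotope by $2n$ and lists them by sorting angles. Çela et al. [3] study further tractable cases of fixed-rank quadratic binary optimisation.

More elementary methods are known for problems of the single-bidder type. The closest is the $O(n\log n)$ separation algorithm of Queyranne [13] for the scheduling inequalities

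$$
\sum_{j\in S}p_jC_j\ \ge\ \tfrac12\Big(p(S)^2+\sum_{j\in S}p_j^2\Big).
$$

If $\mu_i$ and all $b_{ij}$ are positive, the substitution $p_j=b_{ij}$, $C_j=a_j/(2\mu_ip_j)+p_j/2$ turns these into $F_i(S)\le0$. That algorithm sorts the $C_j$, whose order depends on $\mu_i$. Chakravarty et al. [4] and Shen et al. [15] order objects by a ratio to solve related problems with concave costs. Linearising a convex objective at a maximiser is also standard (see Onn and Rothblum [12]). Soltanalian and Mousavi [16, Theorem 3.2 and Proposition 5.2] express this step as a quadratic identity and combine it with an angular sweep.

Running any of these sorting methods once per bidder gives the bound $O(n^2\log n)$, provided that an $O(n\log n)$ sorting algorithm is used.

For the LP, Nguyen appeals to the equivalence of separation and optimisation of Grötschel et al. [7]. Abraham et al. [1] take the same route for hypergraph valuations, with supermodular maximisation as the oracle. They also use a compact primal relaxation related to the formulation in Section 3.

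### 1.4. Contributions

1. We prove that (2) can be solved with one sort and $O(mn)$ further operations, for all real $v,y$ and all $\mu_i\ge0$. When $m=n$, even insertion sort gives $O(n^2)$, which is stronger than Theorem 2 of [11].

2. The correctness proof consists of a sign check and one identity. It needs no description of extreme points, no exchange argument and no rule for breaking ties. Zero and negative payoffs are covered by the same lines.

3. For rational data and $\mu_i\ge0$, we prove Theorem 3 of [11] by writing (1) as an explicit LP with $O(mn^2)$ variables and constraints.

Ratio orderings and linearisation are not our ideas, and for a single bidder our proof is a condensed form of the arguments above. The further simplification comes from using one ordering for the whole auction, which we have not seen elsewhere. The third item applies a classical orientation argument, credited in Section 3.

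Section 2 contains the whole proof of the main theorem. Section 3 treats the LP, Section 4 gives an example, and Section 5 concludes.

## 2. Solving the Constraint Generation Problem with a Single Sort

Suppose we replace the square in $F_i$ by a tangent line of slope $t$. Frequency $j$ then contributes $tb_{ij}-a_j$. Either this quantity does not depend on $t$, or it changes sign at $t=a_j/v_j$. That point is the same for every bidder, which suggests the following algorithm.

---

**Algorithm 1** Single-Sort Constraint Generation

**1.** Set $r_j=a_j/v_j$, with $r_j=0$ if $v_j=0$. Renumber the frequencies so that $r_1\le\dots\le r_n$.

**2.** For $i=1,\dots,m$ and $k=0,\dots,n$, evaluate $F_i$ at

$$
S_{ik}=\{j\le k: b_{ij}>0\}\ \cup\ \{j>k: b_{ij}<0\}\ \cup\ \{j: b_{ij}=0,\ a_j<0\}. \tag{3}
$$

**Return** a pair $(i,S_{ik})$ of largest value.

---

When payoffs are positive, step (**1**) ranks the frequencies by price per unit of payoff. In step (**2**), a bidder then takes the frequencies of interest among the first $k$, together with any frequency outside its interest that is priced below its payoff.

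**THEOREM 1.** *Let $v,y\in\mathbb R^n$ and $\mu_1,\dots,\mu_m\ge0$. Algorithm 1 solves the CG problem (2) with one sort of $n$ numbers and $O(mn)$ further arithmetic operations and comparisons. In particular, it takes $O(n^2)$ operations when $m=n$.*

*Proof.* Take any bidder $i$ and any set $S$. Put $t=2\mu_ib_i(S)$ and $c=tb_i-a$. Let $k$ be the number of indices $j$ with $r_j\le t$, and let $T=S_{ik}$.

If $b_{ij}\ne0$, then $b_{ij}=v_j$ and so $c_j=b_{ij}(t-r_j)$. Otherwise $c_j=-a_j$. By (3), $c_j\ge0$ for $j\in T$ and $c_j\le0$ for $j\notin T$. Hence $c(T)\ge c(S)$, and

$$
F_i(T)-F_i(S)=\mu_i\big(b_i(T)-b_i(S)\big)^2+c(T)-c(S)\ \ge\ 0 .
$$

So the best pair examined is optimal.

For each $i$, computing $a(S_{i0})$ and $b_i(S_{i0})$ takes $O(n)$ operations. The sets $S_{i,k-1}$ and $S_{ik}$ differ at most in the element $k$, so each later value takes $O(1)$ operations. We record only the best indices $(i,k)$ and build the winning set at the end. Finally, insertion sort performs step (**1**) in $O(n^2)$ operations. □

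Three remarks describe the scope of the theorem.

- The term $mn$ is necessary for a deterministic algorithm that reads the matrix $(\phi_{ij})$ entry by entry and reports the optimal value. If all $v_j$, $y_j$ and $\mu_i$ equal one, this value is zero exactly when every $\phi_{ij}$ is zero.

- The case $m=1$ covers $\max_S\{\mu b(S)^2-a(S)\}$ for arbitrary real vectors $a,b$ and $\mu\ge0$: take $v=b$, $y=a+b$ and all $\phi_{1j}=1$. With merge sort, we therefore still obtain $O(mn\log n)$ if each bidder has its own vectors $a$ and $b$. This includes the variant in which synergies are summed only over pairs of distinct frequencies.

- The assumption $\mu_i\ge0$, on which the convexity argument of [11] also relies, cannot be dropped unless P = NP. Given positive integers $v_1,\dots,v_n,B$, take $m=1$, $y=0$, all $\phi_{1j}=1$ and $\mu_1=-1/(2B)$. Then $F_1(S)=B/2-(v(S)-B)^2/(2B)$, and maximising this decides Subset Sum.

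## 3. Solving the LP Dual

Theorem 1 can replace the separation oracle in Nguyen's ellipsoid argument. There is also a direct route. We split the synergy of each pair of frequencies between its two members, and require each price to cover the shares assigned to it.

The next lemma is a fractional orientation theorem of the type proved by Hakimi [8]. Such systems appear in Charikar's densest subgraph LP [5] and in Wolsey's linear ordering formulation of the scheduling polyhedron (see [14]). The least-squares choice in the proof follows an idea of Fujishige [6].

**LEMMA 1.** *Let $a,b\in\mathbb R^n$, $\mu\ge0$ and $q_{jk}=\mu\max\{b_jb_k,0\}$. Then $a(S)\ge\mu b(S)^2$ for all $S\subseteq\mathcal N$ if and only if some matrix $w\ge0$ satisfies*

$$
w_{jk}+w_{kj}=2q_{jk}\quad\forall j,k,\qquad\qquad \sum_k w_{jk}\le a_j\quad\forall j. \tag{4}
$$

*Proof.* Given such a matrix, $a(S)\ge\sum_{j,k\in S}w_{jk}=\sum_{j,k\in S}q_{jk}\ge\mu b(S)^2$.

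Conversely, assume the inequalities for all $S$. The matrices $w\ge0$ that satisfy the equations in (4) form a compact set containing $q$. Choose one that minimises $\sum_jd_j^2$, where $d_j=\sum_kw_{jk}-a_j$. Then $d_j>d_k$ implies $w_{jk}=0$. Otherwise, moving a small $\epsilon>0$ from $w_{jk}$ to $w_{kj}$ would lower the sum of squares by $2\epsilon(d_j-d_k-\epsilon)>0$.

Suppose that $d_\ell>0$ for some $\ell$, and let $S=\{j: d_j>0,\ \operatorname{sgn}b_j=\operatorname{sgn}b_\ell\}$. For $j\in S$ and $k\notin S$, either $d_j>d_k$ or $q_{jk}=0$. In both cases $w_{jk}=0$. Therefore

$$
0<d(S)=\sum_{j,k\in S}q_{jk}-a(S)=\mu b(S)^2-a(S),
$$

a contradiction. Thus $d\le0$, which gives (4). □

**THEOREM 2.** *For rational $v$ and rational $\mu_1,\dots,\mu_m\ge0$, problem $\mathbf{CSPP_{LPD}}$ for the spectrum auction model can be solved in polynomial time.*

*Proof.* The subset constraints in (1) say that $a(S)\ge\mu_ib_i(S)^2$ for all $i$ and $S$, where $a=y-v$. By Lemma 1, the feasible set of (1) is the projection onto $y$ of the feasible set of

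$$
\begin{aligned}
\min_{y\ge0,\;w\ge0}\quad & y(\mathcal N)\\
\text{s.t.}\quad & w^i_{jk}+w^i_{kj}=2\mu_i\max\{b_{ij}b_{ik},0\} &&\forall i,j,k,\\
& y_j\ge v_j+\sum_k w^i_{jk} &&\forall i,j.
\end{aligned}
$$

The two problems have the same objective. The new LP has $O(mn^2)$ variables and constraints, and its data can be computed in polynomial time. An explicitly given rational LP can be solved in time polynomial in its encoding length (Karmarkar [9], Khachiyan [10]), and the algorithm of [9] does not use ellipsoids. □

## 4. Numerical Example

Let $v=(2,1,3,2)$ and $y=(1,3,15,44)$. Then $a=(-1,2,12,42)$, and the ratios $r=(-\tfrac12,2,4,21)$ are already in order. Table 1 lists the values examined for two bidders. The largest is $23$, attained by bidder 1 at $S_{13}=\{1,2,3\}$. The constraint generated is $y_1+y_2+y_3\ge42$.

| Bidder | Interests | $\mu_i$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
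|---|---|---|---|---|---|---|---|
| 1 | $\{1,2,3,4\}$ | 1 | 0 | 5 | 8 | **23** | 9 |
| 2 | $\{2,3,4\}$ | 2 | 1 | 1 | 1 | 19 | 17 |

**Table 1** The values $F_i(S_{ik})$ computed by Algorithm 1.

## 5. Conclusion

With common base payoffs and nonnegative synergy parameters, each bidder's best response to a price vector is found by cutting one common ranking of the frequencies. Completing a square proves this, and it gives Nguyen's constraint generation theorem with $O(n^2)$ in place of $O(n^2\log n)$. For rational data, the dual LP can also be solved through an explicit formulation of polynomial size.
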